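# Mean-Activation Preconditioning Lowers the Sample Exponent of ReLU Feature Learning in Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations entering a hidden layer of a ReLU network have a large mean, and the MAC optimizer of Seung, Lee and Ko preconditions gradients with this one vector. We show that doing so can change the amount of data needed to learn a feature.

We study a ReLU layer of polynomial width, trained in one pass with the correlation loss. The inputs are Gaussian in dimension $d+1$, with identity covariance and squared mean norm $\Lambda\in[\log^4 d,d]$. A binary label depends on one direction, orthogonal to the mean, with information exponent $k\ge2$. We prove that MAC with damping $\rho$ needs
$$\tilde\Theta\big((d+\min\{\rho,\Lambda\}^2)\,d^{k-2}\big)$$
samples to reach constant overlap with this direction. SGD is the case $\rho=\infty$. At the natural scale $\Lambda\asymp d$, SGD therefore needs $\tilde\Theta(d^k)$ samples, the exponent of kernel methods, while MAC with constant damping needs $\tilde\Theta(d^{k-1})$.

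The lower bound holds for every adaptive learning-rate schedule when batches have size at most $d^{k-1}/\mathrm{polylog}\,d$, and for every batch size when steps are bounded. Its cause is gradient noise along the mean, which kills a unit before the unit collects enough signal. With bounded steps and a small output multiplier, the separation also holds for the hinge loss.

## 1 Introduction

KFAC [2] preconditions the gradient of a layer with the second moment of its input activations, together with a backward factor. Seung, Lee and Ko [1] observed that this second moment is dominated by the mean activation $\bar a$ and that its remaining spectrum is nearly flat. Their optimizer, MAC, keeps only $\bar a$. It costs about as much as SGD and is competitive with KFAC in test accuracy.

Why should one vector per layer matter so much? The classical answer is that the mean creates a large eigenvalue, which limits the stable learning rate [4]. The convergence theorem of [1] also concerns optimization speed, for a network that stays near its initialization. Neither account says whether SGD could learn the same features from the same data with a better schedule, a larger batch or a wider layer.

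We answer this question in the single-index model, with inputs that have the structure reported in [1]: a large mean and a flat covariance. For centered inputs, one-pass SGD learns a direction of information exponent $k\ge2$ from about $d^{k-1}$ samples [7, 9]. Rotation-invariant kernel methods need about $d^k$ [13]. Hidden activations, however, are not centered. If $d$ rectified standard Gaussians are scaled to unit variance, their squared mean norm is $d/(\pi-1)$. We prove that a mean of this order takes away the entire polynomial advantage of SGD over kernels, and that MAC restores it.

Our contributions, all for one-pass training in the Gaussian model of Section 3, are the following.

- **A lower bound for arbitrary schedules** (Theorem 5.2). Under the correlation loss, no unit learns from fewer than $(d+\min\{\rho,\Lambda\}^2)d^{k-2}/\mathrm{polylog}\,d$ samples. Learning rates may differ between units and may depend on the past and even on the target. We exclude only steps that combine a very large batch with a very large learning rate. Momentum is covered under a bound on the steps.
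- **A matching upper bound** (Theorem 5.4). A constant learning rate attains this sample size up to logarithms, for every damping. For constant damping, a mean estimated from $O(d)$ samples is enough.
- **The hinge loss** (Theorem 5.6). The separation persists for bounded steps and a small output multiplier. For $k=2$ and $\Lambda\asymp d$, it is $d^2$ against $d$ samples, at an output scale within logarithmic factors of the mean-field scale.

The ratio between the two sample complexities is, up to logarithms,
$$1+\big(\|\bar a\|^2/\|\Sigma_a\|_F\big)^2,$$
where $\Sigma_a$ is the centered covariance. These are the two norms compared in Figure 2 of [1] to justify the rank-one approximation. In our model they also determine how much data the approximation saves.

## 2 Related Work

The benefit of centering activations goes back to LeCun, Kanter and Solla [4] and Schraudolph [5]. FOOF [3] preconditions with the full activation factor, and MAC [1] with a rank-one approximation of it. The convergence guarantees in [1, 6] concern the training loss in the kernel regime.

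Ben Arous, Gheissari and Jagannath [7] introduced the information exponent and proved the $d^{k-1}$ law for spherical online SGD with small steps. Barzilai and Shamir [8] extended the $d^{k-1}$ lower bound to standard SGD on networks. Braun, Quang and Imaizumi [9] proved upper bounds for a ReLU unit trained with the correlation loss on centered anisotropic data, assuming that the target direction has variance comparable to the top eigenvalue. Our upper bound uses the drift and martingale decomposition of [7, 9], with an added argument that controls the bias. Our lower bound exceeds the $d^{k-1}$ bounds by a factor of up to $d$.

Preconditioning is known to help feature learning on anisotropic data. Mousavi-Hosseini et al. [10] show this for gradient flow under a spiked covariance, and Zhang et al. [11] for linear representations and one-step updates. We obtain matching bounds over whole trajectories and all schedules. An input shift that enters the link function can lower the information exponent [12], and so can reusing samples [18]. Neither effect is present here.

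Dufort-Labbé et al. [14] describe neuron death as a random walk absorbed in the inactive region, and we take this picture from them. Recent work relates dead or sparse units to the input offset [15], to the offset together with the step size [16], and to weight drift [17]. We bound the total noise a unit can absorb while it is nonlinear, and convert that bound into a sharp sample complexity.

## 3 Preliminaries

### 3.1 Notations

We write $L=\log d$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The standard normal density is $\phi$, and $h_j=\mathrm{He}_j/\sqrt{j!}$ are the orthonormal Hermite polynomials.

A quantity is *negligible* if it is smaller than every inverse power of $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants $c,C>0$ depend only on quantities declared fixed, and may change from line to line. A tilde on $O$ or $\Theta$ hides powers of $L$. All statements are for sufficiently large $d$.

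### 3.2 Setup for Architecture and Training

The following assumption is in force throughout.

**Assumption 3.1.** The input is $a\sim\mathcal N(\bar a,I_{d+1})$, and $\Lambda=\|\bar a\|^2\in[L^4,d]$. The label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid a]=F(\theta^\top a)$ for a unit vector $\theta\perp\bar a$. The link $F:\mathbb R\to[-1,1]$ is fixed and has information exponent $k\ge2$, meaning that $F=\sum_{j\ge k}F_jh_j$ with $F_k\ne0$.

For example, $k=2$ if $y$ indicates whether $|\theta^\top a|$ exceeds its median.

The network is
$$f(a)=\frac{\alpha}{M}\sum_{r=1}^M q_r\,(w_r^\top a)_+ ,$$
where $\alpha>0$, the $q_r$ are independent uniform signs, and $M$ is at most a fixed power of $d$. For a unit with weight $w$, let $u$ be the projection of $w$ onto $\bar a^\perp$. Its *bias* and *overlap* are
$$b=w^\top\bar a,\qquad m=\theta^\top u/\|u\|.$$
Units are initialized independently, with $u_0\sim\mathcal N(0,I_d/d)$ and an independent $b_0\sim\mathcal N(0,\sigma^2)$, for a fixed $\sigma>0$. When $\Lambda=\sigma^2d$, this is the usual initialization $w_0\sim\mathcal N(0,I/d)$. As in [7], the goal is *weak recovery*: some unit should reach an overlap bounded away from zero.

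With the decoupled damping of [1], MAC multiplies gradients by
$$P_\rho=I-\frac{\bar a\bar a^\top}{\rho+\Lambda},\qquad \rho\in(0,\infty].$$
SGD corresponds to $P_\infty=I$. Step $t=0,\dots,T-1$ uses a fresh batch $\mathcal B_t$ of prescribed size $B_t\geq1$, and $n=\sum_tB_t$. Under the correlation loss $1-yf(a)$, each unit follows
$$w_{t+1}=w_t+\eta_t\,q\sum_{j\in\mathcal B_t}y_jI_j\,P_\rho a_j,\qquad I_j=\mathbf 1\{w_t^\top a_j>0\}.\tag{1}$$
The step size $\eta_t$ absorbs the factor $\alpha/(MB_t)$. We call sample $j$ *active* if $I_j=1$. Under the hinge loss $(1-yf(a))_+$, the sum keeps only the samples with $y_jf(a_j)<1$.

## 4 Mean Activation and Gradient Noise

### 4.1 The Mean as a Bias Learning Rate

Write $a=\kappa\bar a+z$ with $z\perp\bar a$. Then $z$ is standard Gaussian in $d$ dimensions, and $\kappa\sim\mathcal N(1,1/\Lambda)$ is independent of $(z,y)$. Define
$$\lambda=\frac{\rho\Lambda}{\rho+\Lambda},\qquad \Gamma=d+\lambda^2 ,$$
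with $\lambda=\Lambda$ for SGD. Note that $\frac12\min\{\rho,\Lambda\}\le\lambda\le\min\{\rho,\Lambda\}$.

**Proposition 4.1.** We have $w^\top a=\kappa b+u^\top z$, and (1) is equivalent to
$$b_{t+1}=b_t+\lambda\,\eta_tq\sum_{j\in\mathcal B_t}y_jI_j\kappa_j,\qquad u_{t+1}=u_t+\eta_tq\sum_{j\in\mathcal B_t}y_jI_jz_j.\tag{2}$$

Thus SGD trains the bias $\Lambda$ times faster than the other coordinates. MAC reduces this factor to at most $\rho$.

### 4.2 Why Units Die Before They Learn

We first describe the argument informally, for batch size one and $\|u\|\approx1$.

A unit with a very negative bias is dead and receives no updates. A unit with a very positive bias is linear and receives no signal, because $\mathbb E[yz]=0$. Learning is possible only while the bias lies in a window around zero.

Before the feature is found, the bias is almost a martingale, with increments of size $\lambda\eta_t$. It is absorbed at the lower end of the window, so it can accumulate only polylogarithmic variance inside the window. Summing over the active steps taken there,
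$$\sum\lambda^2\eta_t^2=\tilde O(1),\qquad\text{and hence}\qquad\sum|\eta_t|=\tilde O(\sqrt n/\lambda).$$
The initial overlap is about $d^{-1/2}$, and its drift per step is about $\eta_td^{-(k-1)/2}$. Doubling the overlap therefore requires $n\gtrsim\lambda^2d^{k-2}$. The variance bound fails only with negligible probability, so polynomial width does not help.

### 4.3 The Role of Damping

Table 1 summarizes the results proved below. The trace-matching rule of [1] gives $\rho=1$ in this model. Then $P_1=(\mathbb E[aa^\top])^{-1}$, so the results for constant damping also apply to FOOF with the population activation factor.

**Table 1.** Samples for weak recovery under the correlation loss when $\Lambda\asymp d$, optimized over the schedules allowed by Condition 5.1.

| Method | Bias rate $\lambda$ | Samples |
|---|---|---|
| SGD | $\Theta(d)$ | $\tilde\Theta(d^k)$ |
| MAC, $\sqrt d\le\rho\le d$ | $\Theta(\rho)$ | $\tilde\Theta(\rho^2d^{k-2})$ |
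| MAC, $\rho\le\sqrt d$ | $\Theta(\rho)$ | $\tilde\Theta(d^{k-1})$ |

## 5 Sample Complexity Analysis

All proofs are in the Appendix. Put $K=10k+40$. We have not optimized the powers of $L$.

### 5.1 Lower Bound

**Condition 5.1.** For each unit, $\eta_t$ is a real number chosen before $\mathcal B_t$ is drawn. It may depend on $\theta$ and on the entire past. At each step, at least one of the following holds:
$$B_t\le d^{k-1}L^{-K},\qquad\qquad\lambda|\eta_t|\sqrt{B_t}\le1.$$

The first alternative places no restriction on the learning rate. The second places none on the batch size, and says that the noise in one bias update is at most of order one.

**Theorem 5.2.** Let $\rho\in(0,\infty]$ and $n\le\Gamma d^{k-2}L^{-K}$. Under update (1) and Condition 5.1, w.o.p. every unit satisfies
$$\max_{t\le T}|m_t|\le 3L^3/\sqrt d.\tag{3}$$
The same holds if a momentum term $\beta_1(w_t-w_{t-1})$ is added to (1), with $w_{-1}=w_0$ and fixed $\beta_1\in[0,1)$, provided that $|\eta_t|\sqrt{B_t\Gamma}\le1/L$ at every step.

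**Remark 5.3.** For batches in the first alternative of Condition 5.1, and without momentum, the theorem covers several common modifications. Output weights trained simultaneously with the hidden weights can be absorbed into $\eta_t$. Decoupled weight decay and normalization multiply $w$ by positive scalars. These leave $I_j$ and $m$ unchanged, so they too amount to a change of schedule.

### 5.2 Upper Bound

**Theorem 5.4.** There are constants $c,m_*>0$ such that the following holds. Let $\rho\in(0,\infty]$ and $M\ge L^2$. Run (1) with
$$B_t=1,\qquad\eta_t=\eta=\frac{d^{1-k/2}}{\Gamma L^6},\qquad n=\lceil\Gamma d^{k-2}L^8\rceil.\tag{4}$$
Then w.o.p. at least $cM$ units each reach $m_t\ge m_*$ at some time $t\le n$.

If $\rho$ is a fixed constant, this remains true when $P_\rho$ is replaced by $I-\hat a_t\hat a_t^\top/(\rho+\|\hat a_t\|^2)$, for any estimates $\hat a_t$ that are chosen before $\mathcal B_t$ and satisfy $\|\hat a_t-\bar a\|\le1$.

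The average of $2d$ unlabeled inputs is such an estimate w.o.p.

**Remark 5.5.** Schedule (4) satisfies Condition 5.1, so the two theorems determine the sample complexity as $\tilde\Theta(\Gamma d^{k-2})$. Up to logarithms, SGD pays for the mean exactly when $\Lambda\gg\sqrt d$. In that case MAC removes the whole cost exactly when $\rho\lesssim\sqrt d$.

### 5.3 Hinge Loss

Under the hinge loss, units interact through the output once a sample reaches margin one. Some surviving biases become very large under SGD, so it is not evident that this is avoided. We show that the average size of the biases stays polylogarithmic.

**Theorem 5.6.** Train the hidden weights with the hinge loss, without momentum.

(a) *SGD.* Suppose that $\Lambda\ge L^4\sqrt d$, $\alpha\le L^{-3}$ and $n\le\Lambda^2d^{k-2}L^{-K}$. Suppose also that each $\eta_t$ is chosen before $\mathcal B_t$ and satisfies $\Lambda|\eta_t|\sqrt{B_t}\le1$. With probability $1-O(1/L)$, every unit satisfies (3), and the population hinge risk is at least $1-\tilde O(d^{-k/2})$ at all times.

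(b) *MAC.* Suppose that $\rho$ is a fixed constant, $M\ge L^2$ and $\alpha\le d^{1-k/2}L^{-4}$. With schedule (4), w.o.p. at least $cM$ units reach overlap $m_*$ within $\tilde O(d^{k-1})$ samples.

For $k=2$, $\Lambda\asymp d$ and $\alpha=L^{-4}$, both parts apply to the same network. MAC then needs $\tilde O(d)$ samples, while SGD fails with $d^2/\mathrm{polylog}\,d$.

## 6 Conclusions

In the Gaussian single-index model, the mean activation has a statistical cost. It turns gradient noise into a random walk of the biases, and this walk limits how much signal a ReLU unit can collect. We determined the cost up to logarithms and showed that the rank-one preconditioner of MAC removes it.

The results are asymptotic and concern weak recovery by one layer whose input distribution is fixed. They do not cover sample reuse, coordinate-wise adaptive methods, the squared loss, or steps that violate both alternatives of Condition 5.1. Extending them to a layer whose inputs are themselves being trained remains open.

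# Appendix

## A Proof of Proposition 4.1

Since $w=b\bar a/\Lambda+u$, we have $w^\top a=\kappa b+u^\top z$. Moreover, $P_\rho z=z$ and $P_\rho\bar a=(\lambda/\Lambda)\bar a$. Taking the inner product of (1) with $\bar a$ gives the first equation of (2). Projecting (1) onto $\bar a^\perp$ gives the second. ∎

## B Proof of Theorem 5.2

### B.1 Notations

Conditioning every training sample on $\sqrt\Lambda\,|\kappa-1|\le L$ changes the law of polynomially many samples by a negligible amount. We do so in all the remaining proofs. Thus $|\kappa-1|\le1/L$, and $\kappa$ is still independent of $(z,y)$.

A centered random variable $D$ has *variance proxy* $v$ if $\mathbb Ee^{rD}\le e^{r^2v/2}$ for all real $r$.

We use two standard Gaussian facts [19, Chapter 11]. If $s,g$ are jointly standard Gaussian with correlation $m$, then $\mathbb E[h_j(s)\mid g]=m^jh_j(g)$. Also, $\|h_j(g)\|_{L^p}\le(p-1)^{j/2}$ for $p\ge2$.

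### B.2 Required Lemmas

The first lemma is a version of the usual peeling bound for martingales. It needs no upper bound on the variances, which lets us allow arbitrary learning rates.

**Lemma B.1.** Let $T$ be polynomial in $d$ and let $(\mathcal G_t)$ be a filtration. Suppose that $D_t$ is $\mathcal G_{t+1}$-measurable and, given $\mathcal G_t$, is centered with a $\mathcal G_t$-measurable variance proxy $v_t$. Put $S_t=\sum_{i<t}v_i$. Then w.o.p.
$$\Big|\sum_{i<t}D_i\Big|\le4L\sqrt{S_t}\qquad\text{for all }t\le T.$$

*Proof.* W.o.p. $|D_i|\le L\sqrt{v_i}$ for all $i$. For each $i$ with $S_{i+1}>0$ and each integer $0\le j\le1+\log_2T$, set $r=\pm L2^{-j}S_{i+1}^{-1/2}$, which is $\mathcal G_i$-measurable. The process
$$\exp\sum_{i\le l<t}\big(rD_l-r^2v_l/2\big),\qquad t\ge i,$$
is a nonnegative supermartingale starting at one. By the maximal inequality and a union bound, w.o.p. all these processes stay below $e^{L^2}$.

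Fix $t$ with $S_t>0$, and let $i$ be the first index with $S_{i+1}\ge S_t/T$. The terms before $i$ contribute at most $L\sqrt{TS_i}\le L\sqrt{S_t}$. Choose $j$ with $\sqrt{S_t}\le2^j\sqrt{S_{i+1}}\le2\sqrt{S_t}$. The remaining terms contribute at most $L^2/|r|+|r|S_t/2\le3L\sqrt{S_t}$. ∎

Define
$$H(\beta)=\frac{kF_k}{\sqrt{k!}}\,\mathrm{He}_{k-2}(-\beta)\,\phi(\beta),\qquad\gamma=L^{5k}d^{-k/2}.$$

**Lemma B.2.** Let $\hat u\perp\bar a$ be a unit vector with $m=\theta^\top\hat u\in[-\frac12,\frac12]$. Let $g=\hat u^\top z$ and $I=\mathbf 1\{\beta+g>0\}$.

(a) Uniformly in $\beta$,
$$\mathbb E[yI\theta^\top z]=H(\beta)m^{k-1}+O(|m|^k),\qquad\mathbb E[yI]=\tfrac1kH'(\beta)m^k+O(|m|^{k+1}),$$
and $\|\mathbb E[yIz]\|\le C|m|^{k-1}$.

(b) If $|m|\le3L^3/\sqrt d$ and $\beta\ge-4L$, then
$$|\mathbb E[y\mid I=1]|\le\gamma,\qquad\|\mathbb E[yz\mid I=1]\|\le\gamma\sqrt d.$$
Given $I=1$, the centered version of $yv^\top z$ has variance proxy $CL^2$ for every unit vector $v$.

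(c) If $\beta\ge L/4$, then $\|\mathbb E[yz\mid I=1]\|$ is negligible.

*Proof.* The Hermite recurrence gives $sF(s)=\sum_{j\ge k-1}\tilde F_jh_j(s)$, with $\tilde F_{k-1}=\sqrt kF_k$. Both $\sum F_j^2$ and $\sum\tilde F_j^2$ are at most one. Therefore
$$\psi_0(g):=\mathbb E[y\mid g]=\sum_{j\ge k}F_jm^jh_j(g),\qquad\psi_1(g):=\mathbb E[y\theta^\top z\mid g]=\sum_{j\ge k-1}\tilde F_jm^jh_j(g).$$
For $j\ge1$ we have $\mathbb E[Ih_j(g)]=\mathrm{He}_{j-1}(-\beta)\phi(\beta)/\sqrt{j!}$. The derivative of $\mathrm{He}_{k-2}(-\beta)\phi(\beta)$ is $\mathrm{He}_{k-1}(-\beta)\phi(\beta)$. Keeping the first term of each series and bounding the rest in $L^2$ gives the two expansions in (a).

The vector $\mathbb E[yIz]$ lies in the span of $\theta$ and $\hat u$. Since $|m|\le\frac12$, its norm is at most $C(|\mathbb E[I\psi_1]|+|\mathbb E[Ig\psi_0]|)$. This completes (a).

For (b), we have $\mathbb P(I=1)\ge e^{-9L^2}$. Hölder's inequality with $p=L^2$ gives $|\mathbb E[\psi\mid I=1]|\le e^9\|\psi\|_{L^p}$ for every function $\psi$. Summing the Hermite moment bounds yields
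$$\|\psi_0\|_{L^{2p}}\le C(L|m|)^k,\qquad\|\psi_1\|_{L^p}\le C(L|m|)^{k-1},\qquad\|g\psi_0\|_{L^p}\le CL(L|m|)^k.$$
Since $L|m|\le3L^4/\sqrt d$, both bounds on the means follow. Also $\mathbb P(|v^\top z|>x\mid I=1)\le2e^{9L^2-x^2/2}$, which gives the variance proxy.

For (c), $\mathbb E[yz]=0$ because $k\ge2$. Hence $\|\mathbb E[yIz]\|=\|\mathbb E[y(1-I)z]\|\le\mathbb P(I=0)^{1/2}$. ∎

### B.3 The Stopped Process

By a union bound it suffices to treat one unit. Absorb $q$ into $\eta_t$, and first assume that there is no momentum. The bound on $n$ and $\lambda\le d$ give
$$\gamma\sqrt n\le L^{-20}\sqrt\Gamma/d\le2L^{-20}.\tag{5}$$

Let $\mathcal G_t$ contain everything before batch $t$, including $\eta_t$, together with the pairs $(\kappa_j,I_j)$ for $j\in\mathcal B_t$. Given $\mathcal G_t$, the active pairs $(z_j,y_j)$ are independent. Each has the law conditioned on $I=1$ in Lemma B.2, with threshold $\beta=\kappa_jb_t/\|u_t\|$. Define
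$$N_t=\sum_{j\in\mathcal B_t}I_j,\qquad Z_t=\sum_{j\in\mathcal B_t}y_jI_jz_j,\qquad V_t=1+d\sum_{i<t}\eta_i^2N_i,\qquad X_t=\frac{b_t}{\sqrt{V_t}}.$$
By Cauchy–Schwarz,
$$\sum_{i<t}|\eta_i|N_i\le\sqrt{nV_t/d}.\tag{6}$$

Call a time $t$ *regular* if
$$V_t/4\le\|u_t\|^2\le4V_t\qquad\text{and}\qquad|\theta^\top u_t|\le L^3\sqrt{V_t/d}.$$
At a regular time, $|m_t|\le3L^3/\sqrt d$, and every threshold satisfies
$$X_t\ge-L\ \Rightarrow\ \beta\ge-4L,\qquad X_t>L\ \Rightarrow\ \beta\ge L/4,\qquad X_t<-L\ \Rightarrow\ \beta\le-L/4.\tag{7}$$

Let $\tau$ be the first time that is irregular, has $X_t<-L$, or equals $T$. **It suffices to prove that $\tau$ is regular w.o.p.** Indeed, if $\tau<T$ is regular, then $X_\tau<-L$. A later sample is then active with probability at most $e^{-L^2/32}$, so w.o.p. the unit never moves again.

For $t<\tau$, Lemma B.2(b) shows that $\bar Z_t=\mathbb E[Z_t\mid\mathcal G_t]$ has norm at most $\gamma\sqrt d\,N_t$. It also shows that every one-dimensional projection of $Z_t-\bar Z_t$ has conditional variance proxy $CL^2N_t$.

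### B.4 The Noise a Nonlinear Unit Can Absorb

In this subsection assume $\lambda\ge L^4\sqrt d$, and put $\epsilon=d/\lambda^2\le L^{-8}$. Steps with $\eta_tN_t=0$ change nothing, and we omit them. Set
$$s_t=\lambda|\eta_t|\sqrt{N_t/V_t},\qquad\xi_t=\frac{\operatorname{sign}(\eta_t)}{\sqrt{N_t}}\sum_{j\in\mathcal B_t}y_jI_j\kappa_j.$$
Then $s_t$ is $\mathcal G_t$-measurable, and (2) gives
$$X_{t+1}=\frac{X_t+s_t\xi_t}{\sqrt{1+\epsilon s_t^2}}.\tag{8}$$

For $t<\tau$, the mean $\nu_t=\mathbb E[\xi_t\mid\mathcal G_t]$ satisfies $|\nu_t|\le2\gamma\sqrt{N_t}$. By (5),
$$\sum_{t<\tau}\nu_t^2\le16L^{-40}.\tag{9}$$
The variable $\xi_t-\nu_t$ has conditional variance at least $1/2$ and a constant variance proxy. Hence $|\xi_t|\le L$ for all $t<\tau$ w.o.p. Its fourth moment is bounded, so Hölder's inequality gives $\mathbb E[(\xi_t-\nu_t)_-\mid\mathcal G_t]\ge c$. The Paley–Zygmund inequality now gives a constant $c_0>0$ with
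$$\mathbb P(\xi_t\le-c_0\mid\mathcal G_t)\ge c_0.\tag{10}$$

Call a step $t<\tau$ with $|X_t|\le L$ *small* if $s_t\le L^2$, and *large* otherwise.

**Lemma B.3.** W.o.p. there are at most $2L^2$ large steps, and
$$Q:=\sum_{t\text{ small}}s_t^2\le CL^6.$$

*Proof.* At a large step with $\xi_t\le-c_0$, equation (8) gives
$$X_{t+1}\le-\frac{c_0s_t/2}{1+L^{-4}s_t}\le-\frac{c_0L^2}{4}<-L.$$
By (10), each large step therefore stops the process with conditional probability at least $c_0$. This proves the first claim.

For the second claim we use a discrete occupation-time argument. Let $\Psi(x)=(L-x)_+^2$. For $x\le L$ and every real $\delta$,
$$\Psi(x+\delta)-\Psi(x)\ge\Psi'(x)\delta+(\delta_-)^2.\tag{11}$$
This is an identity for $\delta\le0$, and follows from convexity for $\delta>0$.

At a small step, the increment $\delta_t=X_{t+1}-X_t$ satisfies
$$\delta_t=\frac{s_t\xi_t}{\sqrt{1+\epsilon s_t^2}}+R_t,\qquad|R_t|\le L^{-7}s_t^2\le L^{-5}s_t.$$
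We sum (11) over the small steps and bound its three terms.

*The left side.* The sum telescopes on each maximal run of consecutive small steps. Each run contributes at most the value of $\Psi(X_t)$ at the time following it. There are three cases.

- If $X_t>L$ at that time, the value is zero.
- If that time is a large step, the value is at most $4L^2$. This happens at most $2L^2$ times.
- If that time is $\tau$, the value is at most $CL^6$, because the last increment is at most $2L^3$ in size.

The left side is therefore at most $CL^6$.

*The linear term.* We have $|\Psi'(X_t)|\le4L$. Lemma B.1, (9) and Cauchy–Schwarz give
$$\Big|\sum_{t\text{ small}}\Psi'(X_t)\delta_t\Big|\le CL^2\sqrt Q+4L^{-6}Q.$$

*The quadratic term.* If $\xi_t\le-c_0$, then $\delta_t\le-c_0s_t/2$. Apply Lemma B.1 to the centered versions of $s_t^2\mathbf 1\{\xi_t\le-c_0\}$. Using (10) and $\sum_{t\text{ small}} s_t^4\le L^4Q$, we get
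$$\sum_{t\text{ small}}\big((\delta_t)_-\big)^2\ge\frac{c_0^2}{4}\big(c_0Q-CL^3\sqrt Q\big).$$

Together these give $cQ\le CL^6+CL^3\sqrt Q$, so $Q\le CL^6$. ∎

### B.5 Completion of the Proof

We return to general $\lambda$. All bounds below hold w.o.p.

**The norm.** For $t<\tau$, the projection of $Z_t$ onto the span of $\theta$ and $u_t$ has norm at most
$$CL^2\sqrt{N_t}+\gamma\sqrt d\,N_t=o\big(\sqrt{dN_t}\big),$$
by (5). The orthogonal part of $Z_t$ is conditionally $\mathcal N(0,N_tI_{d-2})$. Hence $\|Z_t\|^2=(1+o(1))dN_t$, uniformly in $t$. Since $\|u_0\|^2=1+o(1)$,
$$\|u_\tau\|^2=(1+o(1))V_\tau+2\sum_{t<\tau}\eta_tu_t^\top Z_t.$$
By Lemma B.1, the martingale part of the last sum is at most $CL^2V_\tau/\sqrt d$ in size. By (6), its drift is at most $2\gamma\sqrt n\,V_\tau$ in size. Thus $\|u_\tau\|^2=(1+o(1))V_\tau$.

**The overlap.** Lemma B.1 and $|\theta^\top u_0|\le L/\sqrt d$ give
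$$|\theta^\top u_\tau|\le CL^2\sqrt{V_\tau/d}+\mathcal D,\qquad\mathcal D=\sum_{t<\tau}|\eta_t|\,\|\bar Z_t\|.$$
It remains to show that $\mathcal D\le\sqrt{V_\tau/d}$.

If $\lambda<L^4\sqrt d$, then (5) and (6) give
$$\mathcal D\le\gamma\sqrt{nd}\,\sqrt{V_\tau/d}\le2L^{-16}\sqrt{V_\tau/d}.$$

If $\lambda\ge L^4\sqrt d$, we split the sum into three parts.

1. Steps with $X_t>L$ contribute a negligible multiple of $\sqrt{V_\tau/d}$, by (7), Lemma B.2(c) and (6).
2. By Lemma B.3 and (5), small steps contribute at most
$$\frac{\gamma\sqrt d}{\lambda}\sum_{t\text{ small}}s_t\sqrt{V_tN_t}\le\frac{\gamma\sqrt n\,d}{\lambda}\sqrt Q\,\sqrt{V_\tau/d}\le CL^{-17}\sqrt{V_\tau/d}.$$
3. A large step has $\lambda|\eta_t|\sqrt{B_t}\ge s_t>1$, so Condition 5.1 forces $B_t\le d^{k-1}L^{-K}$. Its contribution is at most
$$\gamma\sqrt{dB_t}\,|\eta_t|\sqrt{N_t}\le L^{-20}\sqrt{V_\tau/d}.$$
There are at most $2L^2$ such steps.

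Hence $\tau$ is regular w.o.p., which proves the theorem without momentum.

**Momentum.** We use the standard auxiliary sequence
$$\tilde w_t=w_t+\frac{\beta_1}{1-\beta_1}(w_t-w_{t-1}).$$
It follows (1) with steps $\eta_t/(1-\beta_1)$, except that the indicators $I_j$ are computed at $w_t$. Moreover,
$$\tilde w_t-w_t=\sum_{i<t}\beta_1^{t-i}(\tilde w_{i+1}-\tilde w_i).\tag{12}$$
Define $V_t$, $X_t$ and regularity using $\tilde w_t$. At a regular time, require in addition that
$$|\tilde b_t-b_t|\le\sqrt L,\qquad\|\tilde u_t-u_t\|\le L^{-1/2},\qquad|\theta^\top(\tilde u_t-u_t)|\le L^2/\sqrt d.$$
The actual weight $w_t$ then still satisfies $|m_t|\le3L^3/\sqrt d$ and (7). These are the only properties of the indicators used above. The norm and overlap arguments therefore apply to $\tilde w_\tau$, and there are no large steps.

For $i<\tau$, the step restriction, (5), and the bounds on $\xi_i$ and $Z_i$ give
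$$|\tilde b_{i+1}-\tilde b_i|\le C,\qquad\|\tilde u_{i+1}-\tilde u_i\|\le C/L,\qquad|\theta^\top(\tilde u_{i+1}-\tilde u_i)|\le CL/\sqrt d.$$
(The bound $|\xi_i|\le L$ did not use the assumption on $\lambda$ in Section B.4.) By (12), the three added requirements hold at $\tau$. After $\tau$, as long as no sample is active, $\tilde w_t$ is constant and $\tilde w_t-w_t$ shrinks. By (7), w.o.p. no later sample is active. ∎

## C Proof of Theorem 5.4

**Choice of units.** The function $H$ is analytic, is not identically zero, and vanishes at infinity. Let $\beta_*$ maximize $|H|$, and put $q_*=\operatorname{sign}H(\beta_*)$. The zeros of $H'$ are isolated, so there are $\delta,c>0$ with
$$q_*H(\beta)\ge c\quad\text{for }|\beta-\beta_*|\le4\delta,$$
$$q_*H'(\beta)\operatorname{sign}(\beta_*-\beta)\ge c\quad\text{for }\delta\le|\beta-\beta_*|\le4\delta.$$
Choose $\delta'\in(0,\frac12)$ so that $|b-\beta_*|\le3\delta$ and $|\|u\|^2-1|\le\delta'$ imply $|\kappa b/\|u\|-b|\le\delta$.

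Write $p_t=\theta^\top u_t$. With probability bounded below, a unit has
$$q=q_*,\qquad|b_0-\beta_*|\le\delta,\qquad p_0\ge d^{-1/2}.$$
Since $M\ge L^2$, w.o.p. a constant fraction of the units do. Fix one of them. W.o.p. it also has $\|u_0\|^2=1+o(1)$ and $p_0\le L/\sqrt d$.

Let $p_*>0$ be a sufficiently small constant. Let $\tau$ be the first time, capped at $n$, at which one of the following holds:
$$p_t\ge p_*,\qquad p_t<p_0/2,\qquad|\|u_t\|^2-1|>\delta',\qquad|b_t-\beta_*|>3\delta.\tag{13}$$

**Drift and noise.** For $t<\tau$ we have $p_t/2\le m_t\le2p_t$. Apply Lemma B.2(a) conditionally on $\kappa$, and write $\mathbb E_t$ for expectation given the past. If $p_*$ is small enough, then
$$\mathbb E_t[p_{t+1}-p_t]\ge c\eta p_t^{k-1},\qquad\|\mathbb E_t[u_{t+1}-u_t]\|\le C\eta p_t^{k-1},\tag{14}$$
with constants independent of $p_*$. In addition, the drift of $b_t$ points toward $\beta_*$ whenever $|b_t-\beta_*|\ge2\delta$.

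Schedule (4) gives $\eta\sqrt n\le2L^{-2}\Gamma^{-1/2}$. By Lemma B.1, the following hold w.o.p. up to time $\tau$:

- the martingale part of $p_t$ is $O(1/(L\sqrt d))$;
- the martingale part of $b_t$ is $O(1/L)$;
- the martingale part of $\sum_{i<t} u_i^\top(u_{i+1}-u_i)$ is $o(1)$.

Also $\sum_i\|u_{i+1}-u_i\|^2\le2d\eta^2n=o(1)$ w.o.p. Single increments of $p_t$ and $b_t$ are $o(1)$.

**The last three events in (13) do not occur.** For $t\le\tau$,
$$p_t\ge v_t:=\tfrac34p_0+c\eta\sum_{i<t}p_i^{k-1}.\tag{15}$$
This excludes the second event. Since $p_\tau\le2p_*$, it also gives
$$\eta\sum_{i<\tau}p_i^{k-1}\le Cp_*.\tag{16}$$
By (14) and (16), $|\|u_\tau\|^2-1|\le Cp_*+o(1)<\delta'$. This excludes the third event.

If $|b_\tau-\beta_*|>2\delta$, consider the last earlier time at which this distance was at most $2\delta$. The next step has size $o(1)$. From then on, the bias stays on one side of $\beta_*$ and its drift points toward $\beta_*$. Hence $|b_\tau-\beta_*|\le2\delta+o(1)$, which excludes the fourth event.

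**The first event occurs.** By (15), $v_{t+1}\ge v_t+c\eta v_t^{k-1}$ for $t<\tau$, and $v_0\ge\frac34d^{-1/2}$. Each doubling of $v_t$ takes at most $1+Cd^{k/2-1}/\eta$ steps. At most $L$ doublings are needed to reach $p_*$. Since $n\ge d^{k/2-1}L^2/\eta$, we conclude that $p_\tau\ge p_*$. Thus $m_\tau\ge m_*:=p_*/2$.

**Estimated mean.** Let $\rho$ be fixed. Write $e=\hat a_t-\bar a$ and $\tilde z=a-\bar a$, and let $\hat P$ be the estimated preconditioner. Since $0\preceq\hat P\preceq I$ and $\hat a_t^\top\hat P\hat a_t\le\rho$,
$$\|\hat P\bar a\|^2\le\bar a^\top\hat P\bar a\le2\rho+2.$$
Let $e_\perp$ be the projection of $e$ onto $\bar a^\perp$, and put $\pi=\hat a_t/(\rho+\|\hat a_t\|^2)$. Then $\|\pi\|=o(1)$ and $|\pi^\top\bar a|\le2$. The increments become
$$b_{t+1}-b_t=\eta qyI\big(\bar a^\top\hat P\bar a+(\hat P\bar a)^\top\tilde z\big),$$
$$u_{t+1}-u_t=\eta qyI\big(z-(\pi^\top\bar a+\pi^\top\tilde z)e_\perp\big).$$

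Their centered one-dimensional projections have variance proxy $C\eta^2$, so the noise bounds are unchanged. Lemma B.2(a) gives $|\mathbb E_t[yI]|\le Cm_t^k$ and $\|\mathbb E_t[yI\tilde z]\|\le Cm_t^{k-1}$. The added drift of $u_t$ is therefore at most $\eta(Cp_*+o(1))p_t^{k-1}$, so (14)–(16) still hold.

The total drift of $b_t$ is at most $C\eta\sum_{i<\tau} p_i^{k-1}\le Cp_*<\delta$. This excludes the fourth event directly, and the rest of the proof is unchanged. ∎

## D Proof of Theorem 5.6

Run the hinge and correlation updates on the same samples, with the same rule for the steps. They coincide as long as $|f|<1$ on each sample at the time it is used. It therefore suffices to bound the output along (1).

### D.1 SGD

Here $\lambda=\Lambda$, and the hypotheses of Theorem 5.2 and Section B.4 hold. For one unit, use the notation of Appendix B and set
$$r_t=\lambda|\eta_t|\sqrt{N_t}\le1,\qquad U=\Big(\sum_{t<\tau}r_t^2\Big)^{1/2},\qquad b^*=\max_{t\le\tau}|b_t|.$$
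Then $b_{t+1}-b_t=r_t\xi_t$ and $\sqrt{V_\tau}\le1+L^{-4}U$. We always have $U\le\sqrt n$ and $|b_t-b_0|\le2n$. Events of negligible probability therefore contribute negligibly to the expectations below.

**Bounding $U$ by $b^*$.** Lemma B.1 and (9) give, w.o.p.,
$$\sum_{t<\tau}r_t^2\xi_t^2=b_\tau^2-b_0^2-2\sum_{t<\tau}b_tr_t\xi_t\le(b^*)^2+CLb^*U.$$
By (10), Lemma B.1 and $r_t\le1$, the left side is at least $c_0^2(c_0U^2-CLU)$. Hence $U\le CL(1+b^*)$ w.o.p., and
$$\mathbb EU\le CL(1+\mathbb Eb^*).\tag{17}$$

**Bounding $b^*$ by $U$.** Consider the martingale
$$Y_t=\sum_{i<\min\{t,\tau\}}r_i(\xi_i-\nu_i).$$
It satisfies $|Y_t|\le4n$. By (9), $|b_t-b_0-Y_t|\le4L^{-20}U$ for $t\le\tau$.

Before $\tau$ we have $b_t\ge-L\sqrt{V_t}$, and the last increment is at most $L$ in size w.o.p. Thus $b_\tau\ge-2L-L^{-3}U$ w.o.p., and
$$\mathbb E|Y_T|=2\,\mathbb E(Y_T)_-\le CL+CL^{-3}\,\mathbb EU.$$
Doob's inequality gives $\mathbb P(\max_t|Y_t|>x)\le\mathbb E|Y_T|/x$. Integrating over $1\le x\le4n$ costs a factor $CL$, so
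$$\mathbb Eb^*\le CL^2+CL^{-2}\,\mathbb EU.$$
Together with (17), this gives $\mathbb Eb^*\le CL^2$ and $\mathbb EU\le CL^3$.

**The output.** Put $W=2b^*+2L\sqrt{V_\tau}$, so that $\mathbb EW\le CL^2$. W.o.p. the unit is regular up to $\tau$ and does not move afterward. W.o.p. each fresh sample also has $|u_t^\top z_j|\le L\|u_t\|$. On these events, $|w_t^\top a_j|\le W$ throughout training.

Let $W_r$ be this quantity for unit $r$. By Markov's inequality,
$$\mathbb P\Big(\frac\alpha M\sum_rW_r\ge1\Big)\le C\alpha L^2\le\frac CL.$$
Outside this event and an event of negligible probability, the two updates coincide and (3) holds.

Finally, the conditional mean of $y$ given $(\kappa,u^\top z)$ is $\psi_0$, whose $L^2$ norm is at most $|m|^k$. For a test sample, therefore,
$$|\mathbb E[y(w^\top a)_+]|\le|m|^k(2|b|+\|u\|)\le|m|^kW.$$
On the same event, $|\mathbb E[yf(a)]|\le(3L^3/\sqrt d)^k$ at all times. The hinge risk is at least $1-\mathbb E[yf(a)]$, which proves (a).

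### D.2 MAC

Now $\lambda\le\rho$ is bounded, and $\eta n\asymp d^{k/2-1}L^2$. For every weight vector, $\|\mathbb E[yIz]\|\le1$. Applying Lemma B.1 to each coordinate of $u_t$ gives, w.o.p. for all units and times,
$$\|u_t\|\le2+\eta n+CL\eta\sqrt{nd}\le C\eta n,\qquad|b_t|\le L+2\lambda\eta n\le C\eta n.$$
Hence w.o.p. every training sample has
$$|f(a_j)|\le C\alpha L\eta n\le C/L<1.$$
The two updates coincide, and Theorem 5.4 gives (b). ∎
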